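# Reward Feedback in Linearized Latent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contextual bandit driven by a hidden Markov chain becomes linear when the posterior over the latent state serves as the feature vector. The algorithms L²TS and L²UCB of Nelson et al. [2022] also update this posterior with each reward, using their current reward estimates, so the regression generates its own features. Existing guarantees omit this step. We show that it can be harmful even when the transition and context models are known. For almost every transition matrix on three or more states, there is a well-specified instance on which the estimates converge to the truth with probability zero, although they are consistent without the step. For weak signals, the cause is irreversibility: the truth is locally attracting whenever the chain satisfies detailed balance. For general chains we give a sufficient condition on the contexts, with sharp constant 1/4. Finally, we construct instances arbitrarily close to i.i.d. on which both algorithms have linear regret almost surely.

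## 1 INTRODUCTION

In bandit problems with an evolving hidden state, a reward is also a measurement of that state:

- A student's answer scores the chosen exercise and reveals what the student currently knows.
- The yield of a mining operation says something about the neighboring ground.

It is therefore natural to include rewards in the posterior. Nelson et al. [2022] do so in the last line of both of their algorithms, which otherwise run linear Thompson sampling or LinUCB on posterior beliefs. Their theorems, however, concern beliefs computed from contexts alone.

The extra line closes a loop. Reward estimates determine beliefs, and beliefs are the regressors that determine reward estimates. The true parameter is always an equilibrium of this loop, and at that equilibrium the line only adds information. We ask whether the algorithms can stay there, and what happens to regret if they cannot.

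**Contributions.** (i) We give spectral conditions under which the truth attracts the estimator, and under which it is almost surely not the limit (Theorem 1). (ii) For weak signals, we prove attraction for every reversible chain, and for any chain under a condition with sharp constant 1/4. We construct repelling instances for every invertible non-normal chain (Theorem 2). (iii) We prove almost sure linear regret for L²TS and L²UCB on an eleven-state instance (Theorem 3).

## 2 RELATED WORK

**Latent Bandits.** Nelson et al. [2022] state estimation and $O(\sqrt T)$ regret bounds for exact context-only beliefs. Li and Stoltz [2026] account for learning the hidden Markov model (HMM). They obtain regret $\tilde O(T^{3/4})$ for belief-dependent rewards and $\tilde O(T^{7/8})$ for state-dependent rewards, and keep rewards out of the belief because of the resulting dependencies. Zhou et al. [2021] do filter on rewards, but estimate parameters spectrally in separate exploration phases. None of these analyses covers the loop studied here, so our results do not contradict them.

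**Regression on Self-Generated Features.** For linear systems this scheme is called extended least squares. It converges under a positive-real condition on the noise filter [Ljung, 1977, Solo, 1979] and can fail otherwise [Ljung et al., 1975]. That condition holds when the noise is nearly white, whereas our instability occurs with rewards arbitrarily close to white noise. Ford and Moore [1998] proposed related schemes for HMMs. We know of no earlier link between their stability and reversibility.

**Stochastic Approximation.** The eigenvalue criterion in Theorem 1 has a form familiar from Ljung [1977] and from least-squares learning in economics [Marcet and Sargent, 1989]. Avoidance of unstable equilibria was studied by Pemantle [1990] and by Brandière and Duflo [1996], from whom we borrow the device of solving the unstable component in terms of future noise. We prove the version needed for a filter with a moving parameter. The main new results are Theorems 2 and 3.

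## 3 PROBLEM SETTING

### 3.1 LATENT BANDITS

The state $z_t\in\{1,\dots,Z\}$ is a stationary Markov chain with transition probabilities $\Phi_{zz'}>0$ from $z$ to $z'$ and equilibrium law $\pi$. Its minimal mixing rate is $\min_{z_1,z_2}\sum_z\min(\Phi_{z_1z},\Phi_{z_2z})$, which equals one for i.i.d. states.

In round $t$ the learner sees a context $x_t\sim\theta(\cdot\mid z_t)$ from a finite set, selects $a_t\in\{1,\dots,K\}$, and receives $r_t\sim\mathcal N(\mu^{(a_t)}_{z_t},1)$. The learner knows $\Phi$, $\theta$ and the noise variance.

The benchmark action $a_t^\star$ maximizes $\mathbb E[\mu^{(a)}_{z_t}\mid x_{1:t}]$. We write
$$\mathrm{Reg}(T)=\sum_{t\le T}\big(\mu^{(a_t^\star)}_{z_t}-\mu^{(a_t)}_{z_t}\big).$$
Its expectation $\mathcal R(T)$ is the regret of Nelson et al. Throughout, $c$ and $C$ denote positive constants that may change between occurrences.

### 3.2 BELIEFS THAT USE REWARDS

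A filter with reward parameter $m\in\mathbb R^Z$ alternates two steps:
$$p_t(z)\propto\theta(x_t\mid z)\sum_{z'}q_{t-1}(z')\Phi_{z'z},\tag{1}$$
$$q_t(z)\propto p_t(z)\exp\big(-(r_t-m_z)^2/2\big).\tag{2}$$
Consider a single action with mean vector $\mu$, and extend the stationary data to negative times. Let $p_t(m)$ denote the belief vector (1) obtained by running this filter from the infinite past.

**Lemma 1.** *Let $\varrho=1-\min\Phi_{zz'}$ and $\Lambda_t=C\big(\sum_{k\ge0}\varrho^{k/2}(1+|r_{t-k}|)\big)^2$ for a suitable $C$.*

*(i) The belief $p_t(m)$ is well defined. On the ball $|m-\mu|\le1$, its first two derivatives are bounded by $\Lambda_t$.*

*(ii) Run two filters through rounds $t-\ell,\dots,t-1$, from arbitrary posteriors and with parameters $m_s,m'_s$ in this ball. Their beliefs at time $t$ differ by at most $C\varrho^\ell+\Lambda_t\max_s|m_s-m_s'|$.*

*Proof.* Let $\omega$ be the logarithm of the predicted state distribution, taken modulo constants and measured in the oscillation norm. One round adds $rm_z-m_z^2/2$ to $\omega_z$ and then applies
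$$\Psi_x(\omega)_{z'}=\log\sum_z\theta(x\mid z)e^{\omega_z}\Phi_{zz'}.$$
The Jacobian of $\Psi_x$ is stochastic, and all its rows dominate $(1-\varrho)$ times one common probability vector. Hence $\Psi_x$ is a $\varrho$-contraction. Its range and second derivatives are bounded, as are the first two derivatives of the map from $\omega$ to (1). Iterating the recursion and its first two derivatives gives both claims. ∎

From now on $p_t=p_t(\mu)$ is the exact posterior given $x_{\le t}$ and $r_{<t}$. The innovation $\nu_t=r_t-\mu^\top p_t$ is a martingale difference.

## 4 ALGORITHMS WITH REWARD FEEDBACK

With the HMM known, L²TS and L²UCB take the following form. Start from $B^{(a)}=\lambda_\mu I$ and $f^{(a)}=0$, and write $\hat\mu^{(a)}=(B^{(a)})^{-1}f^{(a)}$. In each round:

1. Compute $\hat p_t$ from $\hat q_{t-1}$ and $x_t$ by (1).
2. Play an action $a$ maximizing $\hat p_t^\top\hat\mu^{(a)}+\xi_{t,a}\|\hat p_t\|_{(B^{(a)})^{-1}}$. For L²UCB, $\xi_{t,a}=\alpha_{\rm UCB}$. For L²TS, the $\xi_{t,a}$ are independent $\mathcal N(0,\tilde\sigma_r^2)$ variables.
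3. Add $\hat p_t\hat p_t^\top$ to $B^{(a)}$ and $\hat p_tr_t$ to $f^{(a)}$.
4. Compute $\hat q_t$ by (2) with $m=\hat\mu^{(a)}$.

Step 4 is the reward feedback. (We read the last line of the original pseudocode as Bayes' rule, following its accompanying text.) Removing the feedback means setting $\hat q_t=\hat p_t$.

For a single action, define
$$b_t=\nabla_m\big[\mu^\top p_t(m)\big]_{m=\mu},\qquad R=\mathbb E[p_tp_t^\top],\qquad A=\mathbb E[p_tb_t^\top].$$
When $R\succ0$, we call $F=-AR^{-1}$ the *feedback gain*. To first order, filtering with parameter error $e$ produces regression error $-R^{-1}Ae$, and this map has the same eigenvalues as $F$.

## 5 THEORETICAL ANALYSIS

### 5.1 REWARD ESTIMATION

We first take $K=1$, so that exploration plays no role.

Call the truth *attracting* if the algorithm, started after round $n$ with $B=nR$, $\hat\mu=\mu$ and any belief, converges to $\mu$ with probability tending to one as $n\to\infty$. Call it *repelling* if $\mathbb P(\hat\mu_t\to\mu)=0$ from every initialization with $B\succ0$, including these ideal warm starts.

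**Theorem 1.** *Suppose $R\succ0$.*

*(a) If every eigenvalue of $F$ has real part below $1$, the truth is attracting.*

*(b) If some eigenvalue has real part above $1$ and none has real part in $[1/2,1]$, the truth is repelling.*

*Proof (Outline).* Near the truth, doubling $t$ multiplies $B_t(\hat\mu_t-\mu)$ by approximately $2^F$ and adds martingale noise. In case (b), convergence would force the present error to cancel a nondegenerate sum of future innovations. Appendix A gives the full proof. ∎

To see which chains produce which behavior, let $H$ be the space of functions of the state with $\pi$-mean zero, with the inner product of $L^2(\pi)$. Let $P$ be the restriction of $\Phi$ to $H$. The chain is *reversible* if $P=P^*$ and *normal* if $PP^*=P^*P$.

A *weak-signal family* has
$$\mu=\varepsilon h,\qquad\theta(x\mid z)=\bar\theta(x)\big(1+\varepsilon g_x(z)\big),$$
where $\bar\theta$ is a probability vector, $h,g_x\in H$, and $\sum_x\bar\theta(x)g_x=0$. We require $Q=\sum_x\bar\theta(x)\,g_x\otimes g_x\succ0$. Every positive definite $Q$ arises in this way, using pairs $\pm g$. The information that contexts carry about the current state is described by
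$$W(f,e)=\sum_{k\ge0}\langle P^kf,QP^ke\rangle .$$

**Theorem 2.** *In each case below, the conclusion holds for all sufficiently small $\varepsilon>0$.*

*(a) If the chain is reversible, the truth is attracting in every weak-signal family.*

*(b) For any chain, the truth is attracting if*
$$W(f,f)>\frac14\sum_{k\ge1}\langle f,P^kh\rangle^2\qquad\text{for all }f\in H\setminus\{0\}.\tag{3}$$
*The constant $1/4$ cannot be lowered, even for $Z=3$.*

*(c) If $\Phi$ is invertible and the chain is not normal, there is a weak-signal family in which the truth is repelling. Without reward feedback, the estimator converges to the truth almost surely on the same instances.*

*Proof (Outline).* Put
$$\alpha_k(f)=\langle h,P^kf\rangle,\qquad\beta_k(f)=\langle f,P^kh\rangle .$$
After rescaling, $R$ and $A$ converge on $H$ to
$$R_0(f,e)=W(f,e)+\sum_{k\ge1}\alpha_k(f)\alpha_k(e),\qquad A_0(f,e)=\sum_{k\ge1}\alpha_k(f)\beta_k(e).\tag{4}$$
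Reversibility gives $\alpha=\beta$. In general $\alpha_k(\alpha_k+\beta_k)\ge-\beta_k^2/4$. For a non-normal chain, we find an invariant subspace on which $\beta$ opposes and outweighs $\alpha$. Appendix B and Section 6 give the full proof. ∎

**Structure of Theorem 2.** The coefficient $\alpha_k$ describes what a reward says about a later state, which determines the features. The coefficient $\beta_k$ describes what a state says about a later reward, which determines how parameter errors propagate. Detailed balance makes the two agree.

Every two-state chain is reversible. For $Z\ge3$, part (c) covers an open dense set of transition matrices of full measure. Indeed, $\det P\cdot\operatorname{tr}\big((PP^*-P^*P)^2\big)$ is analytic in $\Phi$, and it is nonzero when $P$ is a small multiple of an invertible Jordan block.

### 5.2 REGRET LOWER BOUND

Wrong parameters could still support good decisions, since the regression is fitted to the beliefs actually used. The next result shows that this can fail.

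**Theorem 3.** *For every $\gamma<1$ there is an instance with $Z=11$, $K=2$ and minimal mixing rate at least $\gamma$, on which L²TS and L²UCB satisfy*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}T>0\ \text{ almost surely},\qquad\liminf_{T\to\infty}\frac{\mathcal R(T)}T>0 .$$
*This holds for every $\lambda_\mu>0$ and every nonnegative exploration parameter that is constant or grows at most polylogarithmically in $t$.*

*Proof (Outline).* Unless a dominated action is played at a linear rate, the estimates that affect beliefs converge in all directions but one. Theorem 1 rules out convergence in that direction, and a crossing argument keeps its error away from zero. The filter then treats rewards as evidence about two states whose true means are equal. This false evidence obscures a context that identifies the best action. Appendix C gives the full proof. ∎

**Comparison with Under-Exploration.** An algorithm that explores too little can abandon a good action after unlucky samples. The failure in Theorem 3 has probability one, and it persists at the exploration levels used in linear bandit theory.

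## 6 A THREE-STATE EXAMPLE

This example proves the sharpness claim in Theorem 2(b). Let $\pi$ be uniform on three states, let $f_1,f_2$ be an orthonormal basis of $H$, and set
$$Pf_1=\lambda f_1,\qquad Pf_2=\lambda(f_1+f_2),\qquad h=f_2-f_1/3.$$
For small $\lambda>0$ this defines a positive, nearly i.i.d. chain. We have $\alpha_k(f_1)=-\lambda^k/3$ and $\beta_k(f_1)=(k-1/3)\lambda^k$.

Fix $0<c<c'<1/4$ and take $Q=\frac49c'\lambda^2f_1\otimes f_1+Mf_2\otimes f_2$. For small $\lambda$,
$$W(f_1,f_1)-c\sum_k\beta_k(f_1)^2=\tfrac49(c'-c)\lambda^2+O(\lambda^4)>0,$$
$$(R_0+A_0)(f_1,f_1)=\tfrac19(4c'-1)\lambda^2+O(\lambda^4)<0 .$$
The coefficient of $M$ in $W$ is positive semidefinite with kernel $\operatorname{span}(f_1)$. So for large $M$, the first line gives (3) with $c$ in place of $1/4$.

By Lemmas 3 and 4 in Appendix B, the second line gives $F$ one eigenvalue above $1$, with the others near zero, when $M$ is large and $\varepsilon$ is small. The truth is therefore repelling.

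## 7 CONCLUSION & DISCUSSION

Updating beliefs with estimated reward likelihoods can destroy both consistency and sublinear regret. A known HMM, fast mixing and a correct model class do not prevent this. Keeping rewards out of the regression features, as Li and Stoltz do, thus avoids a real failure.

Our positive results are local, and Theorem 2 concerns weak signals with one action. We have not classified the null set of irreversible chains that are normal or singular. All results are asymptotic and assume Gaussian rewards. Finite-horizon bounds and Bernoulli rewards remain open.

## A PROOF OF THEOREM 1

Put $e_t=\hat\mu_t-\mu$, $S_t=B_te_t$ and $N_t=\sum_{s=1}^tp_s\nu_s$.

We allow two extensions for use in Appendix C. First, there may be *exceptional rounds*, in which $B$ and $\hat\mu$ stay unchanged and $\hat q_t$ is arbitrary. Second, we work with any filtration $(\mathcal F_t)$ to which the data and algorithm are adapted, provided the reward noise is fresh and $p_t$ remains the law of $z_t$ given $(\mathcal F_{t-1},x_t)$. Given these variables, $\nu_t$ has mean zero, variance at least one, and bounded fourth moment.

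### A.1 LINEARIZATION

**Lemma 2.** *For all $\eta,c>0$ there are $\delta>0$ and an almost surely finite $T_0$, determined by the contexts and rewards, with the following property. Let $T_0\le t\le t'\le2t$. Suppose that $|e_s|\le\delta$ and $B_s\succeq csI$ for $t-\sqrt t\le s\le t'$, and that at most $t^{1/4}$ of these rounds are exceptional. Then*
$$\|B_{t'}-B_t-(t'-t)R\|\le\eta t,\tag{5}$$
$$\Big|S_{t'}-S_t-(N_{t'}-N_t)+\sum_{t<s\le t'}Ae_s\Big|\le\eta t\max_{t\le s\le t'}|e_s|+t^{1/3}.\tag{6}$$

*Proof.* Let $\tilde O$ hide powers of $\log t$. Almost surely $|r_s|$ and $\Lambda_s$ are $O(\log s)$. In ordinary rounds,
$$e_s-e_{s-1}=B_s^{-1}\hat p_s(r_s-\hat p_s^\top\hat\mu_{s-1})=\tilde O(1/t).\tag{7}$$
Lemma 1(ii) with $\ell=\lceil\log^2t\rceil$ gives $\hat p_s=p_s(\hat\mu_s)+\tilde O(1/t)$, except in rounds at most $\ell$ steps after an exceptional one. Those rounds contribute $\tilde O(t^{1/4})$ to the sums below.

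In the remaining rounds, $\hat p_s\hat p_s^\top=p_sp_s^\top+O(\Lambda_s\delta)+\tilde O(1/t)$. The ergodic theorem gives (5) for small $\delta$. Taylor expansion also gives
$$S_s-S_{s-1}=\hat p_s(r_s-\mu^\top\hat p_s)=p_s\nu_s+X_se_s+O(\Lambda_s^2|e_s|^2)+\tilde O(1/t),$$
where $X_s=\nu_s\nabla p_s(\mu)-p_sb_s^\top$ is stationary and ergodic with mean $-A$. For small $\delta$, the quadratic terms sum to at most $\frac12\eta t\max|e_s|$.

Choose a fixed $L$ such that $\bar X_s=L^{-1}\sum_{i<L}X_{s+i}$ satisfies $\mathbb E\|\bar X_s+A\|<\eta/5$. By (7), replacing $X_s$ with $\bar X_s$ changes $\sum X_se_s$ by $\tilde O(1)$. Finally, $\sum_{s\le2t}\|\bar X_s+A\|\le\eta t/2$ for large $t$. This proves (6). ∎

Suppose in addition that $\|B_s/s-R\|\le2\eta$, with $\eta$ small. Then $-Ae_s=FS_s/s+O(\eta|S_s|/s)$. Write $D(t)=\max_{t\le s\le2t}|N_s-N_t|$. Gronwall's inequality applied to (6) gives
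$$\max_{t\le s\le t'}|S_s|\le C\big(|S_t|+D(t)+t^{1/3}\big).\tag{8}$$
When $t'=2t$, variation of constants gives
$$S_{2t}=2^FS_t+\sum_{t<s\le2t}(2t/s)^Fp_s\nu_s+O\big(\eta|S_t|+\eta D(t)+t^{1/3}\big).\tag{9}$$
The constants in (8) and (9) are deterministic and independent of $\eta$.

### A.2 ATTRACTION

Choose a norm with $\|2^{F-I}\|<1$, and then a small $\eta$. For $s\le n$ set $e_s=0$ and $B_s=sR$, and regard round $n$ as exceptional. With probability tending to one, $n\ge T_0$ and $|N_s|\le s^{2/3}$ for all $s\ge n$.

Let $t_j=2^jn$. As long as $|e_s|\le\delta$ and $B_s\succeq sR/4$, summing (5) gives $\|B_s/s-R\|\le2\eta$. Equation (9) then gives, for some $\rho<1$,
$$|S_{t_{j+1}}|/t_{j+1}\le\rho\,|S_{t_j}|/t_j+Ct_j^{-1/3}.$$
Since $S_n=0$, equation (8) yields $|e_s|\le Cn^{-1/3}$. Also $B_s\succeq sR/2$. By (7), for large $n$ both provisional conditions persist for another round, so they hold forever. The displayed recursion and (8) now give $e_s\to0$.

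### A.3 REPULSION

Let $\Omega_0$ be the event that $e_t\to0$ and that only $O(t^{1/5})$ of the first $t$ rounds are exceptional. We show that $\mathbb P(\Omega_0)=0$.

On $\Omega_0$, Lemma 1(ii) makes $|\hat p_t-p_t|$ tend to zero in Cesàro mean, so $B_t/t\to R$. Thus (9) eventually holds for every $\eta$. With $t_j=2^j$, set
$$Y_j=S_{t_j}/\sqrt{t_j},\qquad\Xi_j=1+D(t_j)/\sqrt{t_j},\qquad J=2^{F-I/2}.$$
Doob's inequality gives $\sup_j\mathbb E\,\Xi_j<\infty$. On $\Omega_0$ we have $Y_j=o(2^{j/2})$ and
$$Y_{j+1}=JY_j+\zeta_j+o(|Y_j|+\Xi_j),\qquad\zeta_j=t_{j+1}^{-1/2}\sum_{t_j<s\le t_{j+1}}(t_{j+1}/s)^Fp_s\nu_s.\tag{10}$$
Summation by parts gives $|\zeta_j|\le C\Xi_j$.

Split vectors as $y=y^++y^-$, according to the eigenvalues of $F$ with real part above $1$ and below $1/2$. In suitable norms, $J$ expands the first component by more than $\sqrt2$ and contracts the second. Put $U_j=|Y_j^+|$ and $V_j=|Y_j^-|$. There are constants $\kappa>\sqrt2$ and $\rho<1$ such that, for any small fixed $\eta$, eventually on $\Omega_0$,
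$$U_{j+1}-V_{j+1}\ge\kappa(U_j-V_j)-C\Xi_j,\qquad V_{j+1}\le\rho V_j+\eta U_j+C\Xi_j .$$
Since $U_j=o(\kappa^j)$, the first inequality forces $U_j\le V_j+C\sum_{i\ge0}\kappa^{-i}\Xi_{j+i}$. Insert this into the second, with $\rho+\eta<1$. On $\Omega_0$ we obtain $|Y_j|\le\Xi_j'+o(1)$, for variables $\Xi'_j$ with bounded expectations.

Now solve the expanding component of (10) in terms of future noise. With $\Sigma_j=\sum_{i\ge0}J^{-i-1}\zeta_{j+i}^+$, we obtain
$$\mathbf 1_{\Omega_0}\,(Y_j^++\Sigma_j)\to0\quad\text{in probability}.\tag{11}$$

Given $\mathcal F_{t_j}$, the vector $Y_j^+$ is fixed. The vector $\Sigma_j$ is centered and has bounded fourth moment, by Burkholder's inequality. Orthogonality of martingale increments gives
$$\mathbb E\big[|\Sigma_j|^2\mid\mathcal F_{t_j}\big]\ge\frac c{t_j}\sum_{t_j<s\le t_{j+1}}\mathbb E\big[|p_s^+|^2\mid\mathcal F_{t_j}\big].$$
The right side converges in $L^1$ to $c\,\mathbb E|p_0^+|^2$, which is positive because $R\succ0$. The Paley–Zygmund inequality therefore gives $c'>0$ such that, with probability tending to one,
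$$\mathbb P\big(|Y_j^++\Sigma_j|>c'\mid\mathcal F_{t_j}\big)\ge c'.$$
By (11) and Lévy's zero–one law, this conditional probability tends to zero in probability on $\Omega_0$. Hence $\mathbb P(\Omega_0)=0$. ∎

## B PROOF OF THEOREM 2

**Lemma 3.** *In a weak-signal family, $R\succ0$ for small $\varepsilon$. As $\varepsilon\to0$, the eigenvalues of $F$ tend to $0$ and the eigenvalues of $-R_0^{-1}A_0$, with $R_0,A_0$ as in (4).*

*Proof.* Expand the posterior around the stationary chain. As in Lemma 1, for $f,e\in H$,
$$f^\top p_0=\varepsilon\sum_{k\ge0}\langle g_{x_{-k}},P^kf\rangle+\varepsilon\sum_{k\ge1}\alpha_k(f)r_{-k}+O(\varepsilon^2\Lambda_0),$$
$$e^\top b_0=\varepsilon\sum_{k\ge1}\beta_k(e)r_{-k}+O(\varepsilon^2\Lambda_0).$$
Also $\mathbf 1^\top p_0=1$ and $\mathbf 1^\top b_0=O(\varepsilon^2\Lambda_0)$.

As $\varepsilon\to0$, the data converge in finite-dimensional distributions to independent variables $x_s\sim\bar\theta$ and $r_s\sim\mathcal N(0,1)$. Their moments stay bounded, and the coefficients above decay geometrically.

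Use the basis consisting of $\mathbf 1$ and $\varepsilon^{-1}$ times an orthonormal basis of $H$. In this basis, the forms $R$ and $A$ converge to $\operatorname{diag}(1,R_0)$ and $\operatorname{diag}(0,A_0)$. The change of basis preserves the eigenvalues of $R^{-1}A$. ∎

**Lemma 4.** *Let $E$ be $P$-invariant. Add $M\Pi_{E^\perp}$ to a positive semidefinite $Q$ for which $R_0|_E\succ0$. As $M\to\infty$, the eigenvalues of $R_0^{-1}A_0$ tend to those of $(R_0|_E)^{-1}A_0|_E$, together with $\dim E^\perp$ zeros.*

*Proof.* The addition to $R_0$ is $M$ times a positive semidefinite form with kernel $E$. Block inversion gives $R_0^{-1}\to(R_0|_E)^{-1}\Pi_E$, while $A_0$ is unchanged. ∎

**Parts (a) and (b).** We have
$$(R_0+A_0)(f,f)=W(f,f)+\sum_k\alpha_k(f)\big(\alpha_k(f)+\beta_k(f)\big).$$
This is positive for $f\neq0$ under either reversibility or (3). All eigenvalues of $R_0^{-1}(R_0+A_0)$ then have positive real part. Lemma 3 and Theorem 1(a) give attraction. Section 6 proves sharpness.

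**Part (c).** There is a minimal nonzero real invariant subspace $E$ such that either $E^\perp$ is not invariant or $P|_E$ is not normal. Otherwise, repeatedly splitting off such subspaces would express $P$ as an orthogonal sum of normal operators.

The dimension of $E$ is one or two. Let $\lambda\ne0$ be an eigenvalue of $P|_E$. Let $\mathcal S\subset\ell^2$ be spanned by the real and imaginary parts of $(\lambda^k)_{k\ge1}$.

If $h\not\perp E$, the map $\alpha:E\to\mathcal S$ is bijective, since its kernel is a proper invariant subspace of $E$. With $Q=0$, the restricted matrix $(R_0|_E)^{-1}A_0|_E$ equals
$$T_h=\alpha^{-1}\Pi_{\mathcal S}\,\beta|_E .$$

*Case 1: $E^\perp$ is not invariant.* Some $h_\perp\in E^\perp$ has $\Pi_{\mathcal S}\beta|_E\ne0$. Otherwise $\sum_{k\ge1}\lambda^kP^k$ would preserve the complexification of $E^\perp$. So would $(I-\lambda P)^{-1}$, and hence $P$.

Take $h=h_\perp+\tau h_E$ with $0\ne h_E\in E$. Then $T_h=\tau^{-1}T'+T''$, where $T'\ne0$ and $T''$ do not depend on $\tau$.

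We can choose $h_E$ so that $T'$ has an eigenvalue with nonzero real part. This is immediate in dimension one. In dimension two, $P|_E$ generates a copy of $\mathbb C$, and varying $h_E$ multiplies $T'$ on the left by an arbitrary nonzero element of it. If all these products have trace zero, then $T'$ is conjugate-linear and nonzero, so it has nonzero real eigenvalues.

For small $\tau$ of the appropriate sign, $-T_h$ therefore has an eigenvalue with real part above $4$. If all its eigenvalues have real part above $1$, keep $Q=0$. Otherwise take $Q=2P^*h\otimes P^*h$, which triples $R_0$ and divides the eigenvalues by three. In either case, the restricted gain satisfies the hypothesis of Theorem 1(b).

*Case 2: $E^\perp$ is invariant and $P|_E$ is not normal.* Here $E$ is a plane containing no real eigenvector. Write $P|_E=P_{\rm sym}+\omega O$, where $P_{\rm sym}$ is symmetric and $O$ is rotation by a right angle. For a unit vector $h\in E$, put $\sigma=\det(h,P_{\rm sym}h)$.

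Rotating $h$ by a right angle changes the sign of $\sigma$, and $\det(h,Ph)=\sigma+\omega$ never vanishes. Hence $|\sigma|<|\omega|$. Non-normality means that $P_{\rm sym}$ is not scalar, so we may choose $h$ with $\sigma\omega>0$.

Now $\beta(E)\subset\mathcal S$ and $T_hh=h$. Sequences in $\mathcal S$ are determined by their first two terms, so
$$\det T_h=\frac{\det(Ph,P^2h)}{\det(P^*h,P^{*2}h)}=\frac{\sigma+\omega}{\sigma-\omega}<-1 .$$
Thus $-T_h$ has one eigenvalue equal to $-1$ and one above $1$. Keep $Q=0$.

In both cases, add a large multiple of $\Pi_{E^\perp}$ to $Q$, and then a small multiple of the identity. Lemmas 3 and 4 and Theorem 1(b) give repulsion.

Without feedback, the same expansion shows that the rescaled second moment of the context-only belief tends to $\operatorname{diag}(1,W)\succ0$. The regression residual has mean zero given the contexts. Consistency follows from the ergodic theorem. ∎

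## C PROOF OF THEOREM 3

### C.1 THE INSTANCE

The states form six blocks:

- a *core* with states $1,2,3$;
- a *test* block and two *relay* blocks $\mathrm{relay}_\pm$, each with two states labeled by a sign $G$;
- two single-state blocks $\mathrm{marker}_\pm$.

Define vectors on the core by
$$u=\tfrac13(1,1,1),\quad v=(1,0,-1),\quad w=(1,-2,1),\quad d=(1,-1,0),\quad d'=d-\tau(1,1,-2).$$
Each new block is uniform among the six, independently of the past. The state within it is uniform, with the following exceptions.

| Previous state | New block | Law within the new block |
|---|---|---|
| core state $z$ | test | $\mathbb EG=\vartheta d_z$ |
| core state $z$ | either relay | $\mathbb EG=\vartheta d'_z$ |
| test | either relay | $\mathbb EG=\varepsilon$ |
| $\mathrm{relay}_\pm$, sign $G$ | core | $u\pm\varepsilon Gv$ |
| $\mathrm{marker}_\pm$ | core | $u\pm\varepsilon^2v$ |
| test | core | $u+\varepsilon w$ |

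The context names the block. In a test round it also contains a *hint* in $\{\pm1\}$, equal to $G$ with probability $(1+\vartheta/3)/2$.

In the test block, actions 1 and 2 have means $G$ and $-G$. Elsewhere, action 1 has means $(1,1,0)$ on the core and zero on the other states, while action 2 has constant mean $-\Gamma$.

We choose $\vartheta,\tau,\varepsilon>0$ small, in that order, and then $\Gamma$ large. The matrix $\Phi$ is positive, and its minimal mixing rate is $1-O(\vartheta+\varepsilon)$. Every belief is supported on one block, so the matrices $B^{(a)}$ are block diagonal.

### C.2 THE COST OF A WRONG ACTION

Define an auxiliary single-action instance. Its rewards are those of action 1 outside test rounds, whether observed or not, and independent standard normal variables in test rounds. Its mean vector $\mu$ vanishes off the core.

Let $\mathcal F_t$ contain its data and the actual algorithm's history. The two test states have identical transition rows, so test rewards say nothing about later states. The exact auxiliary belief $p_t$ is therefore the law of $z_t$ given $(\mathcal F_{t-1},x_t)$.

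Every core belief is $u+O(\varepsilon)$. Since $\mu_1=\mu_2$, the exact posterior after a core reward satisfies $|q(1)-q(2)|\le1/6$ for small $\varepsilon$. Before the hint, the exact conditional mean of a test sign thus has magnitude at most $\vartheta/6$. After the hint, it has the sign of the hint and magnitude bounded below.

Consequently the benchmark follows the hint in test rounds and plays action 1 otherwise. Every departure from it costs at least a fixed positive amount in conditional expectation. By the martingale strong law and Fatou's lemma, it suffices to show that departures have positive lower density almost surely.

### C.3 PLAYS OF THE DOMINATED ACTION

Restrict all matrices in this subsection to the non-test states. Whatever the estimates, each of the following beliefs occurs with frequency at least $1/36$:

- $u\pm\varepsilon^2v$ and $u+\varepsilon w$ on the core;
- the beliefs with sign means $0$ and $\varepsilon$ on each relay;
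- the two markers.

These span the space. Hence $\sum_{s\le t}\hat p_s\hat p_s^\top\succeq2c_0tI$ eventually, with $c_0>0$ independent of $\Gamma$. Set $\Gamma=4/c_0+2$.

Let $n_2(t)$ count non-test plays of action 2. If $n_2(t)>c_0t$ for all large $t$, we are done. Otherwise take a large $t$ with $n_2(t)\le c_0t$, so that $B_t^{(1)}\succeq c_0tI$. The absolute rewards of action 1 through time $2t$ sum to at most $4t$. Its score in non-test rounds of $(t,2t]$ is therefore at least $-4/c_0-1=-\Gamma+1$.

The regression for action 2 is correctly specified for any beliefs, because its mean is constant. For ridge regression with predictable features of norm at most one and fresh Gaussian noise, Abbasi-Yadkori et al. [2011, Theorem 2 and Lemma 11] give, almost surely,
$$\|\hat\mu_t^{(2)}-\mu^{(2)}\|_{B_t^{(2)}}=O(\sqrt{\log t}),\qquad\sum_{s\le t:\,a_s=2}\min\big(1,\|\hat p_s\|^2_{(B^{(2)}_{s-1})^{-1}}\big)=O(\log t).$$
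The score of action 2 can thus reach $-\Gamma+1$ only when the feature norm in this sum is at least $1/\mathrm{polylog}(t)$. There are only polylogarithmically many such plays. It follows that $n_2(2t)\le n_2(t)+\mathrm{polylog}(t)\le2c_0t$.

By induction, $n_2$ grows polylogarithmically. We work on this event from now on.

Treat these plays as exceptional rounds of the auxiliary instance. The auxiliary algorithm then has the same beliefs $\hat p_t$ as the actual one, and the same action-1 estimates off the test block. The two hints give spanning test beliefs, so its full design satisfies $B_t\succeq ctI$ eventually. Its error $e_t$ is therefore bounded.

### C.4 THE FEEDBACK GAIN

We extend core vectors by zero. In the exact filter, $b_t$ vanishes except in core rounds following a relay. Let $\varsigma=\pm1$ index that relay, and let $y$ be the posterior mean of its sign. Since $\mu^\top v=1$,
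$$p_t=u+\varsigma\varepsilon yv,\qquad b_t^\top e=\varsigma\varepsilon\,\partial_ey .$$

We have $\mathbb E[b_t]=0$. For $e$ supported on the core, this holds because $\partial_ey$ is independent of $\varsigma$. For $e$ supported off the core, $\partial_ey$ is linear in the non-core auxiliary rewards, which are independent centered noise.

It follows that the range of $A$ lies in $\operatorname{span}(v)$. Sign symmetry and $v\perp u,w$ show that $v$ is an eigenvector of $R$. So the only possibly nonzero eigenvalue of $F$ is $A_v/R_v$, where $A_v=-v^\top Av$ and $R_v=v^\top Rv$.

As $\varepsilon\to0$, only the block pattern core, relay, core contributes to leading order. This gives
$$R_v-A_v=c\,\varepsilon^2\big(\mathbb E[y(2y+\partial_vy)]+o(1)\big).$$
In this expectation $y=\vartheta\,d'^\top q$, where $q$ is the posterior from prior $u$ and one core reward $r$.

Write $q=(g/2,g/2,1-g)$, where $g(r)$ has positive derivative. Then $y=-\vartheta\tau(3g-2)$ and $\partial_v(d^\top q)=g\,(r-1)/2$. Bayes' rule and Gaussian integration by parts give
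$$\vartheta^{-2}\,\mathbb E[y(2y+\partial_vy)]=-\frac\tau2\mathbb E[(3g-2)g\,(r-1)]+O(\tau^2)=-\tau\,\mathbb E_{r\sim\mathcal N(1,1)}[g'(r)]+O(\tau^2).$$
Thus $A_v>R_v$ for small $\tau$ and then small $\varepsilon$. By Appendix A.3, almost surely on our event, $e_t\not\to0$.

### C.5 THE ERROR STAYS AWAY FROM ZERO

Off the core, $S_t$ is a martingale with bounded increment variances, so these coordinates of $e_t$ tend to zero. Relay rewards therefore change the algorithm's beliefs by an amount that vanishes in Cesàro mean.

Let $f\perp v$ be a core vector, and let $\hat y$ be the algorithm's version of $y$. Up to $o(t)$, the quantities $f^\top S_t$ and $f^\top B_tv$ are constant multiples of $\sum\varsigma(y-\hat y)$ and $\sum\varsigma\hat y$, summed over transitions from a relay to the core. Before the relay reward, both sign means are determined independently of $\varsigma$. Both sums are thus $o(t)$ by the martingale strong law.

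Since $B_te_t=S_t$ and $B_t\succeq ctI$, we conclude that
$$e_t=\chi_tv+o(1),\qquad\chi_t=v^\top e_t/2,\qquad0<\limsup|\chi_t|<\infty .$$

Choose $\rho\in(0,1)$ with $\Delta=\rho A_v-R_v>0$. Take a small $\eta$, the corresponding $\delta$ from Lemma 2, and any $\delta_1\in(0,\delta/4)$. Suppose $\chi$ crosses from at least $\delta_1$ at a large time $t$ to at most $\rho\delta_1$ at time $t''$, staying strictly between these levels meanwhile.

Put $t'=\min(t'',2t)$. By (7), $\chi_t=\delta_1+o(1)$ and Lemma 2 applies. Multiply the identity
$$B_{t'}(e_{t'}-e_t)=S_{t'}-S_t-(B_{t'}-B_t)e_t$$
by $v^\top$, and use (5) and (6). This gives
$$(v^\top B_{t'}v)(\chi_{t'}-\chi_t)\ge\Delta\delta_1(t'-t)-C\eta\delta_1t-o(t).$$
If $t'=t''$, the left side is at most $-c(1-\rho)\delta_1t$. Otherwise $t'=2t$ and the left side is nonpositive. Both are impossible when $C\eta<\min\{c(1-\rho),\Delta\}$.

The same argument applies to $-\chi$. Choosing $\delta_1<\limsup|\chi_t|$ proves that $\liminf|\chi_t|>0$.

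### C.6 THE BELIEF LOSES THE HINT

Consider test rounds $t$ preceded by two core rounds, with action 1 played at $t-1$. These have density $6^{-3}$. Condition on $\mathcal F_{t-2}$, these blocks, and $a_{t-1}$.

Then $\hat p_{t-1}=u$, and both actions' test-block statistics are fixed. The action $a_t$ depends on $r=r_{t-1}$ and the hint only through $\hat p_t$.

First suppose that the core parameter used at $t-1$ is exactly $\mu+\chi v=(1+\chi,1,-\chi)$, with $\chi\neq0$. Let $q_\chi(r)$ be the resulting posterior, and put
$$\psi_\chi(r)=\operatorname{artanh}\big(\vartheta\,d^\top q_\chi(r)\big),\qquad\iota=\operatorname{artanh}(\vartheta/3).$$
The test belief has sign mean $\tanh(\psi_\chi(r)\pm\iota)$, according to the hint.

The function $\psi_\chi$ vanishes at $r=1+\chi/2$. It tends to $\pm\operatorname{artanh}\vartheta$ as $r\to+\infty$ if $\chi>-1$, and as $r\to-\infty$ otherwise. Its range therefore contains an interval longer than $2\iota$. Since it is analytic, there are noncritical points $r_\pm$ with
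$$\psi_\chi(r_+)+\iota=\psi_\chi(r_-)-\iota .$$

The joint density of $r$ and either hint is bounded below on compact sets. By the inverse function theorem, the laws of the belief under the two hints have densities bounded below on a common interval. Every randomized rule based on that belief therefore contradicts the hint with probability bounded below.

This bound persists under perturbations of $\psi_\chi$ that are small in $C^1$ near $r_\pm$. It is thus uniform over compact sets of nonzero $\chi$. The parameter actually used is
$$\hat\mu_{t-1}=\hat\mu_{t-2}+B_{t-1}^{-1}u\,(r-u^\top\hat\mu_{t-2}).$$
As a function of $r$, it differs from $\mu+\chi_{t-2}v$ by $o(1)$ in $C^1$ on compact sets. By Appendix C.5, the conditional probability of contradicting the hint is eventually bounded below on these rounds.

The martingale strong law, applied separately to even and odd $t$, shows that departures from the benchmark have positive lower density. By Appendix C.2, this proves the theorem. ∎
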